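# Near-Optimal Strategies in Ranked Choice Voting in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many new ballots does a candidate need to win a ranked choice election? Deshpande, Garg and Jacobson optimize separately for each round-by-round outcome, and there are factorially many outcomes. We optimize over all of them at once. Consider the single transferable vote with $n$ candidates, a fixed number of seats and weighted inclusive Gregory transfers. We find a winning strategy with at most $(1+\varepsilon)\mathrm{OPT}+O(n^2)$ ballots in time $(1/\varepsilon)^{O(n)}$ times a polynomial in the input size. For one seat the additive term disappears. Under the Exponential Time Hypothesis, the exponent $n\log(1/\varepsilon)$ is optimal up to a constant factor, and exact optimization requires time $n^{\Omega(n)}$. For one prescribed reachable outcome, we obtain the bound $(1+\varepsilon)\mathrm{OPT}+O(n^2)$ in time polynomial in $1/\varepsilon$, $\log\mathrm{OPT}$ and the input size. Exact optimization for a prescribed outcome is NP-hard, already with two seats and one surplus transfer. The exact polynomial-time algorithm claimed in the earlier work therefore cannot exist in that generality unless P = NP.

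## 1 Introduction

Ranked choice voting (RCV) counts ballots in rounds. Under the single transferable vote (STV), a candidate who reaches a quota is elected and passes on the surplus. If nobody reaches it, the weakest candidate is eliminated and passes on every ballot. A few new ballots can change an early round, and with it every later one. It is therefore hard to say how far a candidate is from winning.

Deshpande, Garg and Jacobson [8] measure this distance by the least number of added ballots that achieves a goal. They call the round-by-round record of a count its *structure*. Their Theorem 3.1 asserts that, for a given budget, an optimal addition reaching a given structure can be found in time $O(mn)$, with $n$ candidates and $m$ distinct ballots. To elect a candidate, they then try all suitable structures. Their reduction rules shorten this search on favorable data, but its worst case remains factorial.

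Can the factorial search be avoided? The natural attempt is to merge counts that leave the same candidates standing, and a small example shows why this fails. Let $a$ and $b$ have 10 first preferences each, and let $x$ and $y$ have 11 each. Three of $a$'s ballots continue to $b$ and three to $x$. Three of $b$'s continue to $a$ and three to $y$. Eliminating $a$ and then $b$ without ties takes one new ballot on $b$, one on $x$ and four on $y$. The opposite order takes one on $a$, four on $x$ and one on $y$. The same candidates remain, but the new ballots are tied up in different places. Surplus transfers add two more difficulties: ballots acquire different weights, and adding ballots moves the quota.

We show that a small surcharge overcomes these difficulties. Throughout, the number $k$ of seats is fixed, and constants may depend on it.

**Algorithmic framework.** Our main result, Theorem 3.4, optimizes over all structures in time $(1/\varepsilon)^{O(n)}$, up to a polynomial factor. It uses at most $(1+\varepsilon)\mathrm{OPT}+O(n^2)$ ballots and makes no assumption on the vote data. For electing a candidate to a single seat, it uses at most $(1+\varepsilon)\mathrm{OPT}$. The same method finds the exact optimum in time $(2+\mathrm{OPT}/n)^{O(n)}$, again up to a polynomial factor. For one prescribed structure, Theorem 3.2 gives a polynomial-time approximation scheme with the same additive $O(n^2)$ term.

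**Theoretical limits.** Approximation is necessary in both settings. Reaching a prescribed structure within a given budget is NP-hard for every fixed $k\ge2$ (Theorem 4.1). Thus Theorem 3.1 of [8] fails for multi-winner STV unless P = NP, and Theorem 3.2 is a provable replacement. Under the Exponential Time Hypothesis (ETH), our running time over all structures is optimal up to the constant in the exponent. Exact algorithms need time $n^{\Omega(n)}$, even for one seat (Theorem 4.2).

These are worst-case asymptotic results. Our constants grow exponentially with $k$, and we report no experiments.

### 1.1 Related literature

Manipulating STV is NP-hard even for one voter [1]. For one seat and one manipulator, Conitzer, Sandholm and Lang [5] give an algorithm with exponential factor $1.62^n$. For a coalition, Coleman and Teague [4] enumerate the $n!$ elimination orders. Durand, de Panafieu and Perarnau [10] still list this as the best exact algorithm in 2026. Boehmer, Bredereck and Peters [3] rule out time $2^{o(n)}$, under ETH, for the related problem of winning by tie-breaking.

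The closest work is [8] and its sequel [9]. The sequel strengthens the candidate-removal rules and retains the enumeration of structures. For changing existing ballots, Blom et al. [2] compute lower bounds on STV margins by branch and bound, and Hillebrand et al. [12] prove hardness of polynomial-time approximation. We know of no earlier single-exponential approximation scheme for ballot additions, even for one seat.

We borrow several tools. The algorithm combines dynamic programming over subsets [11] with rounding in the style of knapsack schemes [13]. Lemma 2.1 uses the link between monotone and nonexpansive maps due to Crandall and Tartar [6]. The ETH bound uses the grouping technique of Cygan et al. [7], a variant of the write-once codes of Rivest and Shamir [16], and a profile construction in the spirit of McGarvey [15].

## 2 Model

We use the counting rule of [8], with the quota rounded as in [9].

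### 2.1 Notation and framework

There are $n\ge2$ candidates, $k<n$ seats and $N$ original ballots. A ballot ranks some of the candidates and may be blank. A *bullet ballot* ranks exactly one. The input lists the $m$ distinct ballots with binary multiplicities. A *strategy of size $B$* adds $B$ arbitrary ballots, and the quota is then
$$Q(B)=\left\lfloor \frac{N+B}{k+1}\right\rfloor+1 .$$

Every ballot starts with weight 1 and is *held* by its highest-ranked active candidate, if there is one. A candidate's *tally* is the total weight it holds. One candidate departs in each of $n$ rounds.

- **Label W.** If the largest tally $V$ is at least $Q$, its owner departs and takes the highest free position in the final order. The weights of the ballots it held are multiplied by the *transfer value* $1-Q/V$.
- **Label L.** Otherwise the candidate with the smallest tally departs and takes the lowest free position. Weights do not change.

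A fixed priority order breaks ties. The first $k$ candidates in the final order are *elected*. Each W round removes weight $Q$, so there are at most $k$ such rounds.

A *structure* $\sigma$ is the departure order $c_1,\dots,c_n$ together with the labels. We call $c_r$ a *winner* or a *loser* according to its label. (In [8] the last label is W by convention. It has no effect on the order.)

We also consider the *elimination-only count*, in which $Q=\infty$. For $k=1$, the elected candidate is the last survivor of this count, because a candidate with a strict majority is never eliminated while others remain.

A *goal* is a polynomial-time test on the active set, departing candidate, label and position of a round. A strategy meets the goal if every round passes. Examples are electing a given candidate, electing a given slate, and reaching a given structure. We write $\mathrm{OPT}$ for the least size of a strategy meeting the goal, and assume that one exists. We write $\mathrm{poly}$ for a polynomial in the input size and $\log(\mathrm{OPT}+2)$. For electing a given candidate, $\mathrm{OPT}\le N+1$.

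### 2.2 Structural properties of the count

Fix a quota $Q$ and a structure $\sigma$ with at most $k$ wins. The *forced count* follows $\sigma$ regardless of the tallies and uses transfer values $\max(0,1-Q/V)$, taken to be 0 if $V=0$. It is defined for nonnegative real multiplicities. We say that it has *margin* $\mu$ if:

- in each W round, the departing tally exceeds $Q$ and every other active tally by at least $\mu$;
- in each L round, every active tally is at most $Q-\mu$, and every other active tally exceeds the departing one by at least $\mu$.

If the margin is positive, the true count follows $\sigma$.

**Lemma 2.1.** In a forced count, a tally never decreases while its candidate is active. Changing multiplicities by a total absolute amount $\eta$ changes every tally by at most $\eta$.

*Proof.* A ballot keeps its holder and its weight until the holder departs. This gives the first claim.

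For the second, let $u$ be the vector of total weights, indexed by rankings. An L round leaves $u$ unchanged. A W round rescales the coordinates in a set determined by $\sigma$. This map is coordinatewise nondecreasing, and it replaces the sum $V$ of those coordinates by $\max(0,V-Q)$. It therefore does not increase the $\ell_1$ distance between vectors $u\le u'$. For arbitrary $u,u'$, apply this to each vector and their coordinatewise minimum. Finally, each tally is a sum of coordinates over a set determined by $\sigma$. ∎

The *type* of a ballot is the set of winners that hold it in their winning rounds. There are at most $2^k$ types, and a ballot's weight in a given round depends only on its type. A winner's departing tally is the total weight of the types containing it. By induction on the wins, the total multiplicities of the types determine all transfer values.

A *bundle* is a group of $\delta$ identical added ballots, where $\delta$ is a positive integer.

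**Lemma 2.2.** Added ballots with real multiplicities can be replaced by bundles, without increasing their total, so that every forced tally changes by less than $2^{k+1}\delta$.

*Proof.* Scale down the added ballots of each type until their total is a multiple of $\delta$, removing less than $\delta$ per type. By Lemma 2.1, tallies change by less than $2^k\delta$.

Form a layered network with a node $(r,c)$ for each candidate $c$ active in round $r$, and a node $(r,\bot)$ for exhausted ballots. The node $(r,c_r)$ leads to every node of the next layer. Every other node $(r,c)$, including $c=\bot$, leads only to $(r+1,c)$. Each ballot traces a path through the layers, and every such path is traced by some ballot.

The added ballots of one type form a flow. By flow integrality, there is a flow of the same value, made of bundles, in which every node load is rounded up or down to a multiple of $\delta$. A winner's departure node carries all of the flow or none of it, so the type is preserved. Transfer values are therefore unchanged, and tallies change by less than a further $2^k\delta$. ∎

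## 3 Algorithmic Framework

We first show that a few extra ballots make any reachable structure robust. This solves the problem for one structure. We then use the robustness to compress the search over all structures.

### 3.1 Reaching a prescribed structure

Put $K=(k+1)(2k6^k+1)2^{k+3}$.

**Lemma 3.1.** Suppose a strategy of size $B$ reaches $\sigma$. For all integers $\delta\ge1$ and $B'\ge B+K\delta n^2$, some strategy of size $B'$ reaches $\sigma$ and has these properties:

1. its nonblank ballots come in bundles of size $\delta$;
2. its count has margin $2^{k+2}\delta$;
3. for losers $c_r,c_s$ with $r<s$, the tally of $c_s$ exceeds that of $c_r$ in round $r$ by more than $\delta(s-r)$.

The same holds for the elimination-only count.

*Proof sketch.* Adding $(k+1)t$ ballots raises the quota by $t$. Giving each winner $t$ proportional copies of its own pile cancels this effect exactly and leaves at least $t$ ballots spare. We spend these on separating the winners and on giving later losers larger bonuses. Appendix A.1 has the full proof.

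We use the following search over budgets. Given $\varepsilon\in(0,1/2]$, put $\eta=\varepsilon/3$ and try
$$B_0=0,\qquad B_{i+1}=B_i+1+\lfloor\eta B_i\rfloor .$$
Let $X\ge0$ be an integer, and let $B$ be the first trial with $B-\lfloor\eta B\rfloor\ge X$. If $X\ge1$, the preceding trial $A$ satisfies $(1-\eta)A\le X-1$. Since $(1+\eta)/(1-\eta)\le1+\varepsilon$, we get
$$B\le 1+(1+\eta)A\le(1+\varepsilon)X. \tag{1}$$
The bound $B\le(1+\varepsilon)X$ also holds for $X=0$. It takes $O(\varepsilon^{-1}\log(X+2))$ trials to reach $B$.

At budget $B$ we use bundle size $\delta=\max\{1,\lfloor\eta B/(Kn^2)\rfloor\}$. Then
$$B/\delta\le 2Kn^2/\eta,\qquad K\delta n^2\le\max\{Kn^2,\lfloor\eta B\rfloor\}. \tag{2}$$
So Lemma 3.1 applies to an optimal strategy, with new size $B$, whenever $B-\lfloor\eta B\rfloor\ge\mathrm{OPT}+Kn^2$.

**Theorem 3.2.** Fix $k$. Given a reachable structure and $\varepsilon\in(0,1/2]$, a strategy of size at most $(1+\varepsilon)(\mathrm{OPT}+Kn^2)$ that reaches it can be found in time $(1/\varepsilon)^{O(1)}\mathrm{poly}$.

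*Proof.* At each trial budget $B$, enumerate the numbers of bundles of each type, with total at most $B/\delta$. By (2), there are $(n/\varepsilon)^{O(1)}$ choices. Each choice fixes the transfer values, so the forced tallies become linear in the flows of Lemma 2.2. A flow has a given type exactly when it passes entirely through the departure nodes of the winners in that type and avoids those of the other winners.

Use linear programming to look for flows with margin $2^{k+2}\delta$. If they exist, round them as in the second part of the proof of Lemma 2.2. Tallies move by less than $2^k\delta$, so the margin stays positive. Pad with blank ballots to size $B$. By Lemma 3.1, some program is feasible once $B-\lfloor\eta B\rfloor\ge\mathrm{OPT}+Kn^2$. Now apply (1). ∎

### 3.2 Searching all structures at once

Property 3 of Lemma 3.1 lets us record a loser's added ballots coarsely while its elimination is far away. For $\theta\in[0,1]$, call a strategy *$(\delta,\theta)$-graded* if:

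- its nonblank ballots come in bundles of size $\delta$;
- in each L round $r$, candidate $c_r$ would still be eliminated if the tally of each later loser $c_s$ were lowered by $\delta\lfloor\theta(s-r)\rfloor$.

Every strategy is $(1,0)$-graded. Those of Lemma 3.1 are $(\delta,1)$-graded.

**Lemma 3.3.** Given $B$, $\delta$ and rational $\theta$, an algorithm either fails or returns a strategy of size $B$ meeting the goal. It does not fail if a $(\delta,\theta)$-graded strategy of size $B$ meets the goal. Up to a factor polynomial in the size of its input, it takes time
$$\left(2+\frac{B}{\delta n(1+\theta n)}\right)^{O(n)} .$$
This holds for both counts.

*Proof sketch.* We run a dynamic program whose states record where the added bundles are. A loser that departs $\ell$ rounds from now is recorded to precision about $1+\theta\ell$. Relative to the coarsest precision, this costs $O(1+\log(n/(\ell+1)))$ extra bits. The losers have distinct values of $\ell$, so the extra bits total only $O(n)$. Appendix A.2 has the full proof.

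**Theorem 3.4 (main theorem).** Fix $k$. For every attainable goal and every $\varepsilon\in(0,1/2]$:

(a) A strategy of size at most $(1+\varepsilon)(\mathrm{OPT}+Kn^2)$ meeting the goal can be found in time $(1/\varepsilon)^{O(n)}\mathrm{poly}$.

(b) For the elimination-only count, and hence for electing a given candidate when $k=1$, size at most $(1+\varepsilon)\mathrm{OPT}$ is achievable within the same time bound.

(c) For either count, an optimal strategy can be found in time $(2+\mathrm{OPT}/n)^{O(n)}\mathrm{poly}$.

*Proof.* (a) At each trial budget, apply Lemma 3.3 with the above $\delta$ and with $\theta=1$. By (2), each call takes time $(1/\varepsilon)^{O(n)}\mathrm{poly}$. By Lemma 3.1, it succeeds once $B-\lfloor\eta B\rfloor\ge\mathrm{OPT}+Kn^2$. Apply (1).

(b) We choose the parameters so that a trial succeeds whenever $B-\lfloor\eta B\rfloor\ge\mathrm{OPT}$. The claim then follows from (1).

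If $\eta B\ge Kn^2$, proceed as in (a). In this case $K\delta n^2\le\lfloor\eta B\rfloor$, so Lemma 3.1 applies.

Otherwise take $\delta=1$ and $\theta=\eta B/(Kn^2)$. To an optimal strategy add $\lfloor\theta s\rfloor$ bullet ballots for each $c_s$. This adds at most $\lfloor\eta B\rfloor$ ballots, and we pad with blanks to size $B$. The result has the same structure and is $(1,\theta)$-graded, because
$$\lfloor\theta s\rfloor-\lfloor\theta r\rfloor\ge\lfloor\theta(s-r)\rfloor .$$
The time bound holds because $B/(n(1+\theta n))\le K/\eta$.

(c) Apply Lemma 3.3 with $\delta=1$ and $\theta=0$ for $B=0,1,2,\dots$ until it succeeds. The number of calls is $\mathrm{OPT}+1\le(1+\mathrm{OPT}/n)^n$. ∎

## 4 Theoretical Limits

### 4.1 One structure

For a prescribed elimination-only count, it is optimal to fill the deficits greedily, round by round [4, 8]. After a surplus transfer, however, the added ballots are no longer interchangeable.

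**Theorem 4.1.** For every fixed $k\ge2$, it is NP-hard to decide whether a strategy of a given size $B$ reaches a given structure. This holds even if the structure has a single W round, the original ballots rank at most two candidates, and all numbers are written in unary.

*Proof sketch.* An early winner divides the added ballots into heavy ones, which avoid it, and light ones, which pass through it. The structure forces one ballot onto each edge of a graph, with at least $\binom\kappa2$ of them heavy. Eliminating an edge with a heavy ballot requires ballots on both endpoints. At most $\kappa$ vertices can receive ballots, so the heavy edges form a clique. Appendix B.1 has the full proof.

### 4.2 All structures

By the sparsification lemma [14], ETH implies that for some $c>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{cM})$.

**Theorem 4.2.** Assume ETH. There is an absolute constant $\gamma>0$ such that the following hold for every fixed $k\ge1$, for the goal of electing a given candidate.

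(a) For no fixed $\varepsilon\in(0,1/5]$ can a winning strategy of size at most $(1+\varepsilon)\mathrm{OPT}+O(n^2)$ always be found in time $(1/\varepsilon)^{\gamma n}(N+n)^{O(1)}$.

(b) $\mathrm{OPT}$ cannot be computed in time $n^{\gamma n}(N+n)^{O(1)}$.

*Proof sketch.* The added ballots tied up on a pair of candidates can store one of $q$ values. We encode a formula with $M$ clauses using $O(M/\log q)$ candidates. A value read back incorrectly forces support onto many other candidates, which raises the cost by a factor of about $1+1/q$. Appendix B.2 has the full proof.

## 5 Conclusion

For a fixed number of seats, near-optimal ballot additions can be found without enumerating structures. Under ETH, the exponent $n\log(1/\varepsilon)$ is the right one, and the factorial search of exact single-winner methods is optimal up to the constant in its exponent.

We do not know whether the additive $O(n^2)$ term in Theorem 3.4(a) is necessary for $k\ge2$. It is also open whether the dependence on $k$ can be made mild, and whether a similar scheme exists for changing existing ballots.

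## A Algorithmic Framework: Details

### A.1 Proof of Lemma 3.1

Let $V_r(c)$ denote the tallies under the given strategy. Put
$$\mu=2^{k+3}\delta,\qquad H=k6^k\mu,\qquad \Lambda=2H+\mu,$$
so that $K\delta=(k+1)\Lambda$. Let $Q=Q(B)$, $Q'=Q(B')$ and $t=Q'-Q$. Then
$$t\ge\Lambda n^2\ge\Lambda(n+1),\qquad B'\ge B+(k+1)t-k. \tag{3}$$
Let the winners be $w_1,\dots,w_j$, departing in rounds $r_1<\dots<r_j$. We modify the strategy using real multiplicities, and work in the count forced by $\sigma$ with quota $Q'$.

**Step 1: absorbing the new quota.** Consider a winner $w$ with departing tally $V$ in the given count. Suppose ballots with ranking $\beta$ contribute weight $u_\beta$ to that tally. Add $tu_\beta/V$ *copies*, each obtained from $\beta$ by deleting the candidates ranked above $w$. The copies made for $w$ have total multiplicity $t$. They stay with $w$ at weight 1 until it wins, and afterwards they travel with $\beta$.

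We claim that in every round, $\beta$ and those of its copies already released by a winner together have the old weight of $\beta$. This follows by induction on the rounds. When $w$ wins, its tally is $V+t$, and the combined weight of $\beta$ and its copies becomes
$$u_\beta\Bigl(1+\frac tV\Bigr)\frac{V-Q}{V+t}=u_\beta\frac{V-Q}{V}.$$
So each active loser $c$ now has tally $V_r(c)$, and each active winner $w$ has tally $V_r(w)+t$.

**Step 2: separating the winners.** Treat $w_1,\dots,w_j$ in order. Let $H_{l-1}$ be the total multiplicity removed or added in this step before $w_l$ is treated, with $H_0=0$. By Lemma 2.1, all tallies are then within $H_{l-1}$ of those in Step 1.

Remove multiplicity $z_l=2H_{l-1}+\mu$ from the copies made for $w_l$. Let $\rho$ be the last L round before $r_l$. Add the least multiplicity $a_l\ge0$ of the ballot $(c_\rho,w_l)$ that makes the tally of $w_l$ in round $r_l$ at least
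$$Q'+(k+1-l)\mu. \tag{4}$$
If there is no such round $\rho$, use bullet ballots for $w_l$.

Since $V_{r_l}(w_l)\ge Q$, we have $a_l\le H_{l-1}+z_l+k\mu$. Hence $H_l\le6H_{l-1}+(k+2)\mu$, which gives $H_l\le H$. In particular $z_l\le\Lambda\le t$, so there are enough copies to remove.

The ballots just changed are held only by $c_\rho$ or $w_l$ through round $r_l$. They do not affect the tallies of earlier winners. The following facts therefore persist when later winners are treated.

- In each L round $r<r_l$, the new ballots have not yet reached $w_l$. Its tally is at most $V_r(w_l)+t+H_{l-1}-z_l<Q'-\mu$.
- In each round $r_i$ with $i<l$, the tally of $w_i$ exceeds that of $w_l$ by at least $\mu$.

To check the second fact, suppose first that $a_l=0$. The difference was nonnegative after Step 1, so it is now at least $z_l-2H_{l-1}=\mu$. If $a_l>0$, the tally of $w_l$ in round $r_l$ equals (4), and it is no larger in round $r_i$. The tally of $w_i$ in round $r_i$ is at least $Q'+(k+1-i)\mu$, which exceeds (4) by at least $\mu$.

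**Step 3: separating the losers.** Add $\Lambda s$ bullet ballots for each loser $c_s$. These affect no other tally. By (3) and Lemma 2.1:

- In an L round $r$, a later loser $c_s$ leads $c_r$ by at least $\Lambda(s-r)-2H\ge\mu(s-r)$.
- In an L round $r$, every active winner leads $c_r$ by at least $t-2H-\Lambda n\ge\mu$.
- Every loser's tally is always below $Q+H+\Lambda n\le Q'-\mu$. Here we use $V_r(c_s)\le V_s(c_s)<Q$.

Together with Step 2, this shows that the forced count has margin $\mu$. Since $H+k\le\Lambda$ and $1+n(n+1)/2\le n^2$, the total added multiplicity is at most
$$B+kt+H+\Lambda\frac{n(n+1)}2\le B+kt+\Lambda n^2-k\le B'.$$

**Step 4: rounding.** Apply Lemma 2.2 and pad with blank ballots to size $B'$. Every tally changes by less than $\mu/4$. The margin is therefore at least $\mu/2=2^{k+2}\delta$. The lead of a loser $c_s$ over a loser $c_r$ in round $r$ exceeds $\mu(s-r)/2\ge\delta(s-r)$.

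In the elimination-only count there are no winners and no quota comparisons. Only Steps 3 and 4 are needed, and Step 3 adds at most $\Lambda n^2\le K\delta n^2$ ballots. ∎

### A.2 Proof of Lemma 3.3

Put $b=\lfloor B/\delta\rfloor$, and let $Q$ be the quota at budget $B$. Try every set $\mathcal W$ of at most $k$ candidates as the set of winners. For the elimination-only count, take $\mathcal W=\emptyset$.

**Ledgers.** The *class* of a bundle is the set of past winners to which it was credited when they won. A *ledger* records:

- the active set;
- the past wins in order, each with its winner, its active set, and the number of bundles of each class then credited to the winner;
- for each class, the number of bundles credited to each active candidate and the number in *reserve*.

The record of past wins determines their transfer values. It thus determines the weight of every original ballot and of every class. The *ledger tally* of a candidate is the weight of the original ballots it holds plus that of the bundles credited to it.

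Initially, all $b$ bundles have class $\emptyset$ and are credited or reserved arbitrarily. A *move* applies the counting rule to the ledger tallies. It is allowed if the round passes the goal's test and has label W exactly when the departing candidate lies in $\mathcal W$.

The departing candidate's bundles have their classes updated if it won. Each is then credited to a remaining candidate or put in reserve. In addition, reserve bundles may be credited to remaining candidates **outside** $\mathcal W$. Other credits do not change.

**Any $n$ allowed moves give a strategy meeting the goal.** Let each bundle's ballot list, in order, the candidates to which it is credited. Pad with blank ballots to size $B$. Suppose inductively that the true count agrees with the ledger before round $r$, including the transfer values.

A credited bundle is truly held by the candidate it is credited to. A reserve bundle is either exhausted or held by the next candidate on its ballot. That candidate is outside $\mathcal W$ and departs after round $r$. So true and ledger tallies agree for $c_r$ and for all active members of $\mathcal W$.

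Now consider a later loser $c_s$. Its true tally is at least its ledger tally. Every ballot it truly holds in round $r$ is counted, at the same weight, in its ledger tally of round $s$. That ledger tally is below $Q$, so the true tally in round $r$ is also below $Q$.

The true count therefore makes the same decision in round $r$. If that decision is a win, the transfer value is also the same.

**Graded strategies have short ledgers.** Let $g(\ell)$ be the largest power of two not exceeding $1+2^{-k}\theta\ell$, and put $G=g(n-1)$. Consider a vector $y$ of nonnegative integers with sum at most $b$, indexed by the active candidates outside $\mathcal W$. Call $y$ *short* if there are integers $0\le d(c)\le\log_2G$ such that
$$\sum_c d(c)\le3n\qquad\text{and}\qquad G/2^{d(c)}\text{ divides }y(c)\text{ for every }c.$$
A ledger is short if, for each class, its credits outside $\mathcal W$ form a short vector.

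Take a $(\delta,\theta)$-graded strategy of size $B$ meeting the goal, with winner set $\mathcal W$. We may assume it has $b$ bundles, some of them blank. In round $r$, credit each winner with exactly the bundles it holds. For each class, credit a loser $c_s$ with the number it holds, rounded down to a multiple of $g(s-r)$. Keep all other bundles in reserve.

These credits never decrease while $c_s$ is active. Indeed, its true holdings do not decrease, and each grid refines the previous one. They are exact in round $s$, because $g(0)=1$. Every reserve bundle is exhausted or waits to be credited to a loser. So successive ledgers obey the rules for redistributing bundles.

In round $r$, the ledger understates the tally of a loser $c_s$ by at most
$$2^k\delta\,(g(s-r)-1)\le\delta\lfloor\theta(s-r)\rfloor .$$
Since the strategy is graded, the ledger makes the same decision in each L round. Understating losers does not affect a W round. Thus all the moves are allowed.

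To see that these ledgers are short, take $2^{d(c_s)}=G/g(s-r)$. For $0\le\ell\le n-1$ we have $G/g(\ell)\le2n/(\ell+1)$. The values $s-r$ are distinct, so
$$\prod_c2^{d(c)}\le\frac{(2n)^n}{n!}\le(2e)^n<8^n .$$

**Counting short ledgers.** There are at most $\binom{4n}{n}$ choices of $d$. For each, there are at most $8^n$ choices of the residues $y(c)\bmod G$. There are at most $\binom{\lfloor b/G\rfloor+n}{n}$ choices of the quotients. So the short vectors can be listed in time $(2+b/(nG))^{O(n)}$.

A short ledger consists of at most $2^k$ such vectors, $O(1)$ sets of candidates, and $O(1)$ further integers in $[0,b]$. Since $G\le n$, we have $b+1\le n(1+b/(nG))^n$. So there are $(2+b/(nG))^{O(n)}$ short ledgers.

Whether a move joins two given ledgers can be tested in polynomial time, by computing the tallies and comparing credits class by class. As $k$ is fixed, the transfer values have polynomial bit length. We search the resulting graph for a path of $n$ moves from an initial ledger. Finally, $G=\Omega(1+\theta n)$, which gives the stated time. ∎

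## B Theoretical Limits: Details

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 4.1

We reduce from Clique. Let the required clique size be $\kappa\ge3$, and put $A=\binom\kappa2$. Let the edges be $e_1,\dots,e_B$. By adding isolated edges, assume that $e_1,\dots,e_\kappa$ are isolated and that $B\ge\max\{A+\kappa,2k\}$. The budget is $B$.

**The structure.** The departure order $c_1,\dots,c_n$ is
$$w,\ d_1,\ h,\ d_2,\ e_1,\dots,e_B,\ d_3,\ \text{the vertices},\ B-\kappa\text{ collectors}.$$
Only the first round has label W. Among tied candidates, the one latest in this list is eliminated. Thus each loser must be strictly lowest in its round.

**The ballots.** For $r\ge2$, define an offset $o_r(c)$ for each active candidate. Set $o_r(c_r)=0$. All other offsets equal $B+1$, with these exceptions.

| Departing candidate | Exceptional offsets |
|---|---|
| $d_1$ | $h$ has $-A$ |
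| $d_2$ | every edge has $0$ |
| an edge | both its endpoints have $1$ |
| $d_3$ | every collector has $0$ |

Put $L=6Bn$ and $v_r(c)=L+3Br+o_r(c)$. Each increment $v_{r+1}(c)-v_r(c)$ lies in $[0,6B]$. For each $r\ge2$ and each candidate $c$ after $c_r$, create that many ballots $(c_r,c)$. At most $L$ of these ballots begin with any one candidate, and $v_2(c)\ge L$. We can therefore add bullet ballots until each $c\ne w$ has $v_2(c)$ first preferences. Along the target order, these ballots give $c$ exactly $v_r(c)$ votes in round $r$.

Let $U$ be $B$ plus the number of ballots created so far. Add fewer than $k$ blank original ballots, counted in $U$, so that $k$ divides $U+1$. Give $w$ exactly $Q=(U+1)/k+1$ bullet ballots. With the additions there are $U+Q=(k+1)(Q-1)$ ballots, so the quota is $Q$, with or without rounding. All numbers are polynomially bounded.

We have $Q>(n-1)L/k\ge2L\ge B^2$. Along the target order, no tally other than that of $w$ exceeds $2L$. So $w$ wins round 1 and nobody else reaches the quota.

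Call an added ballot *light* if it begins with $w$, and *heavy* otherwise. If there are $j\ge1$ light ballots, each has weight $\tau=j/(Q+j)\in(0,1)$ after round 1. Their total weight is $j^2/(Q+j)<1$.

**Reaching the structure gives a clique.** When $d_1$ departs, $h$ must hold added weight greater than $A$. So at least $A$ added ballots are heavy. When $d_2$ departs, each of the $B$ edges must hold an added ballot. Hence each holds exactly one, and at least $A$ edges hold heavy ballots.

When such an edge departs, both its endpoints must hold added ballots. Those ballots are still there when $d_3$ departs. At that time every collector must also hold an added ballot, which leaves at most $\kappa$ for the vertices. Thus $\binom\kappa2$ edges lie within at most $\kappa$ vertices, and they form a clique.

**A clique gives a strategy.** Let $x_1,\dots,x_\kappa$ be a clique. It uses none of $e_1,\dots,e_\kappa$. Add one ballot per edge:

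- $(w,h,e_1,x_1)$, and $(w,e_i,x_i)$ for $2\le i\le\kappa$;
- $(h,e,z_e)$ for each clique edge $e$;
- $(w,e,z_e)$ for every other edge $e$.

Here the $z_e$ are the distinct collectors. An offset of $B+1$ always exceeds the added weight of the departing candidate, so only the exceptions need checking.

The candidates $d_1,d_2,d_3$ hold no added ballots. In their respective rounds, $h$ holds $A+\tau$, every edge holds positive added weight, and every collector holds positive added weight. An edge with a light ballot departs because $\tau<1$. A clique edge holds added weight 1, and its endpoints have offset 1 and already hold $\tau$ each. So the structure is reached, without any ties. ∎

### B.2 Proof of Theorem 4.2

We first take $k=1$ and use the elimination-only count. Let the formula have $M$ clauses, with $M$ large. Let $q=4T+1$, where $T\ge1$ is an integer and $q\le M^{1/4}$. Logarithms are to base 2.

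**Blocks and wires.** Give each occurrence of a variable its own bit. Join consecutive occurrences of a variable by a *link*, which requires their bits to be equal. Each clause meets at most six links. Divide the clauses into $h=\lceil M^{1/3}\rceil$ blocks of at most $\lceil M^{2/3}\rceil$ clauses.

For each pair of blocks, pack the links between them into as few *wires* as possible, with at most $\lfloor\log q\rfloor$ links per wire. The bits on a wire encode a value in $\{0,\dots,q-1\}$. Each block meets at most
$$s=\left\lceil\frac{6\lceil M^{2/3}\rceil}{\lfloor\log q\rfloor}\right\rceil+h$$
wires. Put $D=hs=\Theta(M/\log q)$. There are at most $D$ wires, and $D\ge q$.

Values for the wires at a block are *good* if they arise from a setting of the block's bits that satisfies its clauses and internal links. This can be tested in time $2^{O(M^{2/3})}$. The formula is satisfiable exactly when some assignment of values to all wires is good at every block.

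**Candidates.** A *cell* is a set of $q$ candidates labelled by $\mathbb Z_q$. Its *content* is the sum of the labels of its eliminated members, read in $\{0,\dots,q-1\}$. As $q$ is odd, every residue is the sum of each of $2T$ disjoint pairs of distinct labels. Before the $T$th use of a cell, at most $2T-2$ members have gone. So the content can be set to any desired value $T$ times, by eliminating two members each time.

A *page* consists of $s$ cells. Create $\lceil h/T\rceil$ pages. Block $i$ uses page $\lceil i/T\rceil$ and assigns each of its wires a separate cell there. Also create:

- two *registers* $\omega^+,\omega^-$ for each wire $\omega$;
- *markers* $e_1,\dots,e_{h+1}$;
- $D$ *guards*;
- the candidate $p$ who is to be elected.

Since $T\le h$, the pages contain at most $10D$ candidates. Thus $n=\Theta(M/\log q)$, with absolute constants.

**The schedule.** The schedule is a sequence of sets $G_1,\dots,G_R$. Step $r$ is meant to eliminate a member of $G_r$. For $i=1,\dots,h$ in turn, list:

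1. each cell of block $i$'s page, twice;
2. $\{\omega^+\}$ and $\{\omega^-\}$ for every wire from block $i$ to an earlier block;
3. $\{e_i\}$.

End with $\{e_{h+1}\}$. Any two listed sets are equal or disjoint, and $n\ge R+2$.

For a set $E$ of eliminated candidates, we define a *deficit* $f_{r,c}(E)$ for candidate $c$ at step $r$. In a step belonging to block $i$, let $y_\omega$ be the content of the cell that this block assigns to $\omega$. Deficits not listed below are zero.

- At step $\{\omega^+\}$, that register has deficit $y_\omega$. At step $\{\omega^-\}$, that register has deficit $q-1-y_\omega$.
- At step $\{e_i\}$ with $i\le h$, for every wire $\omega$ to a later block, $\omega^+$ and $\omega^-$ have deficits $y_\omega$ and $q-1-y_\omega$. If the values at block $i$ are not good, $p$ has deficit $qD$.
- At step $\{e_{h+1}\}$, $p$ has deficit $(q-1)D$.

Let $\chi_0=1$. For $r\ge1$, let $\chi_r(E)$ be 1 if $|E\cap G_r|\ge|\{r'\le r:G_{r'}=G_r\}|$, and 0 otherwise. Define
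$$f_c=\sum_{r=1}^R\chi_{r-1}(1-\chi_r)f_{r,c}+\mathbf 1_{c=p}\,q(D+R)(1-\chi_{R-1}\chi_R)\Bigl(|E|-\sum_{r=1}^R\chi_{r-1}\chi_r\Bigr).$$

After $t<R$ scheduled steps, $\chi_r=1$ exactly for $r\le t$, so $f_c=f_{t+1,c}$. Once the schedule is complete, all $f_c$ are zero and remain so.

Suppose instead that step $t+1\le R$ is the first to eliminate a candidate outside its scheduled set. Then at most one $\chi_r$ changes, and it has $r\ge t+2$. No product $\chi_{r-1}\chi_r$ changes. Consequently,
$$f_p\ge q(D+R),\qquad f_c\le qR\quad(c\ne p). \tag{5}$$

**The ballots.** Put $\Gamma=n^3$. We construct ballots under which every active $c$ has tally
$$\beta(|E|)-\Gamma f_c(E), \tag{6}$$
where $\beta$ does not depend on $c$.

After expanding the last bracket, each $f_c$ is a sum of polynomially many integer-valued functions of size $M^{O(1)}$. Each of these depends on at most $d=(s+4)q=O(M^{11/12})$ of the indicators $\mathbf 1_{a\in E}$. By Möbius inversion, $-\Gamma f_c$ is a multilinear polynomial of degree at most $d$ in the indicators. Its coefficients are integers whose absolute values sum to $2^{O(d)}M^{O(1)}$. Discard the monomials involving $c$, since they vanish while $c$ is active.

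Let $L$ be the sum of the absolute values of all coefficients, over all $c$. Start with $L$ copies of every ballot of length $1,\dots,d+1$. By symmetry, this gives all active candidates a common tally $\beta(|E|)$.

For each monomial $\alpha\prod_{a\in F}\mathbf 1_{a\in E}$ of candidate $c$, list $F$ in some order. Add $\alpha$ to the multiplicity of the ballot $(F,c)$. If $F\ne\emptyset$, subtract $\alpha$ from the multiplicity of $(F)$. This changes the tally of $c$ by exactly that monomial and changes no other tally. All multiplicities remain nonnegative, so (6) holds. The number of ballots and the construction time are $2^{O(M^{11/12}\log M)}=2^{o(M)}$.

**If the formula is satisfiable, then $\mathrm{OPT}\le(q-1)D\Gamma+n^2$.** Fix wire values $y_\omega$ that are good at every block. Our intended order follows the schedule, writing these values into the cells. It then eliminates the remaining candidates, with $p$ last.

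For each wire, add $y_\omega\Gamma$ ballots $(\omega^+,p)$ and $(q-1-y_\omega)\Gamma$ ballots $(\omega^-,p)$. Add bullet ballots for $p$ to bring the total to $(q-1)D\Gamma$. All registers depart before step $R$, so $p$ then holds all these ballots.

Along the intended order, every active tally is now at least $\beta(|E|)$. In each round before the last, the departing tally equals $\beta(|E|)$. Finally, add $r$ bullet ballots for the $r$th candidate in the order, for every $r$. This costs at most $n^2$ and makes every comparison strict.

**If the formula is unsatisfiable, then $\mathrm{OPT}\ge qD\Gamma$.** Suppose $p$ survives with fewer than $qD\Gamma$ added ballots. The count must follow the schedule. Otherwise, by (5), $p$ is strictly lowest in the round after the first deviation.

At each step $\{e_i\}$ with $i\le h$, the values at block $i$ must be good. Otherwise the tally of $p$ is below $\beta(|E|)$, and hence below that of $e_i$.

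As the formula is unsatisfiable, some wire $\omega$ receives a value $y$ at its earlier block and a value $y'\ne y$ at its later block. To survive the earlier block's marker step, $\omega^+$ and $\omega^-$ must hold added weight at least $y\Gamma$ and $(q-1-y)\Gamma$. They keep this weight until they depart.

If $y'<y$, then $\omega^+$ departs with tally at least $\beta(|E|)+\Gamma$. If $y'>y$, then $\omega^-$ does. In either case, every guard must hold added weight at least $\Gamma$ in that round, and it still holds this weight at step $R$. At step $R$, candidate $p$ must hold added weight at least $(q-1)D\Gamma$. The total is at least $qD\Gamma$, a contradiction.

**More seats.** For fixed $k\ge2$, put $X=N+qD\Gamma$. Add $k-1$ new candidates with $3X$ bullet ballots each. For every budget up to $qD\Gamma$, the quota satisfies $X<Q\le3X$. The new candidates therefore win the first $k-1$ rounds, and no other candidate reaches the quota. The last survivor takes the remaining seat.

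The strategy for a satisfiable formula is unchanged. The argument for an unsatisfiable formula used only the added weight held by each candidate. It still applies when some added ballots have weight below 1.

**Running times.** For (a), let $q$ be the largest integer at most $1/\varepsilon$ that is congruent to 1 modulo 4. Then $q\ge5$ and $1/\varepsilon\le q^2$. Since $D\ge q$ and $\Gamma=n^3$, for large $M$ we have
$$(1+1/q)\bigl((q-1)D\Gamma+n^2\bigr)+O(n^2)<qD\Gamma .$$
The assumed algorithm thus decides satisfiability in time $q^{2\gamma n}2^{o(M)}=2^{O(\gamma M)}$.

For (b), take the largest admissible $q\le M^{1/4}$. Then $n=O(M/\log M)$, and an exact algorithm decides satisfiability in time $n^{\gamma n}2^{o(M)}=2^{O(\gamma M)}$.

In both cases the constant in the final exponent is absolute. A sufficiently small $\gamma$ therefore contradicts ETH. ∎
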